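# SECOND-ORDER SENSITIVITY ANALYSIS FOR PLANAR OBSTACLE PROBLEMS WITH ANALYTIC LOAD AND SINGULAR FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the obstacle problem as an equilibrium problem whose parameter is the load. The domain is planar, smooth and simply connected, the boundary values are positive, and the reference load is negative and real-analytic. The contact set is nonempty, and no regularity of the free boundary is assumed. For bounded perturbations, we determine in $L^1$ the term that follows the first derivative of the solution map. In the worst direction its size is $t^2$, $t^{1+1/m}$ with an integer $m\ge2$, or $t/\log(1/t)$, according to the singularities of the free boundary. The second-order contingent derivative is nonempty in all directions if and only if every singular point is a double point whose two arcs have different curvatures. In that case we compute it explicitly.

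**Mathematics Subject Classification.** 49K40, 49J40, 35R35, 90C31.

**Keywords.** Sensitivity analysis, equilibrium problem, obstacle problem, second-order contingent derivative, perturbation map, singular free boundary.

## 1. Introduction

Once an equilibrium is known, one wants to predict how it reacts to a change of the data. A first derivative gives a linear prediction. How large is the error of this prediction? Is it of second order, and can its leading term be computed?

For parametric equilibrium problems, Anh [1] expressed the second-order contingent derivative of the solution map through derivatives of the data. Theorem 4.6 of [1] needs a finite-dimensional decision space and several metric regularity conditions. It also needs condition (4.2) of that paper, which fails when the feasible set is a fixed convex set with more than one point. In [4], second-order derivatives of efficient solution maps were obtained under an error bound. In [11], nonlinear programs with nonunique multipliers were considered. These are sufficient conditions in finite dimensions. They do not say exactly when the second-order derivative exists, or what replaces it otherwise.

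The basic infinite-dimensional equilibrium problem is the obstacle problem. Mignot [17] and Haraux [10] showed that its solution map is always directionally differentiable; see [6] for a general theory. Beyond the first order, the general results known to us assume a regular free boundary. In [21], Schaeffer proved smooth dependence under this assumption. In [23], Serfaty and Serra computed second-order expansions for the problem in the whole space, in every dimension, when all free boundary points are regular.

Singular points cannot be ignored, since they appear when parts of the contact set merge, split or vanish. For analytic loads in the plane they were classified by Sakai [18,19]; see also [12,22]. Their evolution has been studied for Hele-Shaw flows [15,20,24], and a double point in an explicitly solvable Coulomb gas was analyzed in [3,5]. Fractional and logarithmic laws of the kind found below are familiar from such models and from equilibrium measures on the line [14,16]. We know of no expansion that covers arbitrary singular configurations and arbitrary perturbations.

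In this paper we obtain such an expansion for smooth simply connected planar domains, positive boundary values, a negative analytic reference load and a nonempty contact set. For every bounded direction $h$ we prove that
$$S(p_0+th)=u+tv_h+t\theta(t)W(h)+o(t\theta(t))\quad\text{in }L^1,$$
where $\theta(t)$ is $t^{1/m}$ or $1/\log(1/t)$ and the map $W$ is nonzero. This gives a necessary and sufficient geometric condition for second-order differentiability. When the condition holds, the derivative contains point masses at the double points, in addition to the term known from the regular case. We also show that regularity of the free boundary is necessary for a two-sided second-order expansion.

The proof does not follow the moving free boundary. We expand the optimal value by matching upper and lower bounds, and then differentiate this expansion by means of the pointwise convexity of $S$. That convexity was used for Newton differentiability in [7]. The approximation of singular points by thin obstacle problems is borrowed from regularity theory [8,9].

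Section 2 contains the definitions and the local geometry. Section 3 gives the expansion of the perturbation map. Section 4 applies it to the solution map.

## 2. Preliminaries

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, and identify $x=(x_1,x_2)$ with $x_1+ix_2$. The letters $c,C$ denote positive constants independent of $t$.

**Definition 2.1** ([1,2]). Let $S:P\to X$ be a map between normed spaces, $u=S(p_0)$ and $(h,v)\in P\times X$. For $t_n\to0^+$ and $k_n\to k$, consider
$$t_n^{-2}\big(S(p_0+t_nh+t_n^2k_n)-u-t_nv\big).$$
The *second-order contingent derivative* $D^2S(p_0,u,h,v)(k)$ consists of the limits obtained for some choice of $(t_n,k_n)$. The *lower derivative* $D_l^2S(p_0,u,h,v)(k)$ consists of those obtained for every choice. If the two sets agree for all $k$, then $S$ has the *second-order semi-contingent derivative*.

Let $\Omega\subset\mathbb R^2$ be a bounded simply connected domain with smooth boundary, and let $g\in C^\infty(\overline\Omega)$ be positive on $\partial\Omega$. Put $P=L^\infty(\Omega)$, $X=L^1(\Omega)$ and
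$$K=\{y\in g+H_0^1(\Omega)\mid y\ge0\},\qquad F(w,y,p)=\Big\{\int_\Omega\nabla w\cdot\nabla(y-w)-p(y-w)\Big\}.$$
The obstacle problem is the parametric equilibrium problem (PEP): find $w\in K$ such that
$$F(w,y,p)\cap(-\operatorname{int}\mathbb R_+)=\emptyset,\quad\forall y\in K.$$

It has a unique solution $S(p)$, which lies in $W^{2,q}(\Omega)$ for all $q<\infty$. It satisfies $-\Delta S(p)=p$ where $S(p)>0$, and it is the smallest $y\in K$ with $-\Delta y\ge p$; see [13]. The last property implies that $S$ is Lipschitz in the supremum norm and that
$$S((1-s)p+sp')\le(1-s)S(p)+sS(p'),\qquad0\le s\le1.\tag{2.1}$$
Up to sign, the *perturbation map* is the optimal value
$$V(p)=\max_{y\in K}\int_\Omega py-\tfrac12|\nabla y|^2.$$
It is continuously differentiable, with $V'(p)k=\int kS(p)$.

Throughout, $p_0=-f$, where $f$ is positive and real-analytic near $\overline\Omega$. We put
$$u=S(p_0),\qquad\Lambda=\{u=0\},\qquad D=\Omega\setminus\Lambda.$$
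Then $\Lambda$ is compact in $\Omega$ and $\Delta u=f1_D$. We assume $\Lambda\neq\emptyset$, since otherwise $S$ is affine near $p_0$. **These assumptions are in force in all statements below.**

**Theorem 2.2** (Sakai [18,19]). *Near a non-isolated point $x^0$ of the free boundary $\partial D\cap\Omega$, one of the following holds.*

(i) *(Regular point.) $\partial D$ is a regular analytic arc with $D$ on one side.*

(ii) *(Double point.) $D$ has two components, bounded by distinct regular analytic arcs that are tangent at $x^0$.*

(iii) *(Cusp.) $D$ is the image of a half-disc centered at $0$ under a map $T$ that is holomorphic near the closed half-disc and injective on it. The diameter is mapped into $\partial D$, and $T-x^0$ has a zero of order two at $0$.*

(iv) *$\Lambda$ is a subset of a regular analytic arc and accumulates at $x^0$.*

Double points, cusps and isolated points of $\Lambda$ are called *singular*.

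**Lemma 2.3.** *Case* (iv) *does not occur, there are finitely many singular points, and $D$ is connected.*

*Proof.* In case (iv), $\Delta u=f$ near $x^0$. So $u$ is analytic there and vanishes on the whole arc. Points of this kind cannot accumulate at points of the other kinds. Hence they form a compact one-dimensional manifold, which contains a Jordan curve if it is nonempty. The inside of this curve lies in $\Omega$, and the subharmonic function $u\ge0$ vanishes there. This contradicts (iv).

The singular points form a compact discrete set. By the maximum principle, every component of $D$ reaches the connected set $\partial\Omega$, near which $u>0$. □

Denote the singular points by $x^j$. When working near one of them, we move it to the origin, rotate the axes and omit the index $j$.

Near a double point or a cusp,
$$\Lambda=\{x\mid x_1\in I,\ \varphi^-(x_1)\le x_2\le\varphi^+(x_1)\},\qquad\varphi^\pm(0)=(\varphi^\pm)'(0)=0.$$

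- At a double point, $I=\mathbb R$ and $\varphi^+-\varphi^-$ vanishes to an even order $2m$. We put $\beta=1$.
- At a cusp, $I=(-\infty,0]$. Parametrize the boundary by $x_1=-\sigma^2$ and split $x_2$ into its even and odd parts in $\sigma$. This gives $\varphi^\pm=\varphi\pm|x_1|^{m-1/2}\kappa$, where $\varphi,\kappa$ are analytic in $x_1$, $\kappa(0)>0$, and $m\ge2$ is an integer. We put $\beta=1/2$.

We call $m$ the *index* of the point. In both cases a number $b>0$ is defined by
$$f(0)\big(\varphi^+(x_1)-\varphi^-(x_1)\big)=(b+o(1))\,|x_1|^{2\beta m+\beta-1}.\tag{2.2}$$

Near an isolated point, $u$ is analytic and we may assume $\partial_{22}u(0)>0$. Let $x_2=\varphi(x_1)$ be the curve $\partial_2u=0$. Along it $u$ vanishes to an even order $2n$, so
$$u(x)\ge c|x|^{2n},\qquad u(s,\varphi(s))\le Cs^{2n}.\tag{2.3}$$

At regular and double points, $u$ is smooth up to each arc. There $u=\frac12fd^2+O(d^3)$ and $|\nabla u|\le Cd$, where $d$ is the distance to the arc. For cusps we need the next lemma, whose parity statement is classical [12,19].

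**Lemma 2.4.** *At a cusp, $m$ is odd and $\nabla^2u$ is locally bounded in $D$. Let $d(x)$ be the vertical distance from $x$ to $\Lambda$ if $x_1\le0$, and to the graph of $\varphi$ if $x_1>0$. Then, near the cusp,*
$$u(s,\varphi(s))=\tfrac b{2m+1}s^{m+1/2}+O(s^{m+1})\quad(s>0),\tag{2.4}$$
$$u(x)\ge\tfrac b{2m+1}(x_1)_+^{m+1/2}-C(x_1)_+^{m+1}+c\,d(x)^2.\tag{2.5}$$

*Proof.* Let $U$ be the analytic solution of $\Delta U=f$ with zero Cauchy data on the graph of $\varphi$. The function $\Phi=(\partial_1-i\partial_2)(u-U)$ is holomorphic in $D$. Since $\nabla u=0$ on $\partial D$, the function $\Phi\circ T$ has analytic values on the diameter, so it extends holomorphically across it. Thus $\Phi$ is a power series in $x^{1/2}$, where the branch is positive on the positive axis.

On the upper arc, $\Phi=(ib/2+o(1))|x_1|^{m-1/2}$. Therefore
$$\Phi=(-1)^{m+1}\tfrac b2x^{m-1/2}+O(|x|^m),\qquad\Phi'=O(|x|^{m-3/2}).$$
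Integrate along the graph of $\varphi$, where $U=0$ and $u>0$. This shows that $m$ is odd and gives (2.4).

The bound on $\Phi'$ shows that $\nabla^2u$ is bounded and $\partial_{22}u\ge f(0)/2$ in $D$ near $0$. Taylor's formula on vertical lines now gives (2.5). For $x_1>0$, the linear term is at most $Cx_1^{m-1/2}d$ in absolute value and is absorbed by Young's inequality. □

Let $O$ be the union of $D$ and the isolated points of $\Lambda$. Let $G$ be its Green function and $\Gamma=\partial O\cap\Omega$, with double points counted once on each arc.

By Mignot's theorem [17], the directional derivative of $S$ at $p_0$ in direction $h$ exists in $H^1$. It minimizes $\int\frac12|\nabla y|^2-hy$ over those $y\in H_0^1(\Omega)$ with $y\ge0$ quasi-everywhere on $\Lambda$ and $\int_\Lambda fy=0$. Since points have zero capacity, this set is $H^1_0(O)$. So the derivative is the linear map $h\mapsto v_h$ given by
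$$-\Delta v_h=h\ \text{ in }O,\qquad v_h=0\ \text{ on }\overline\Omega\setminus O.$$

Let $a_h$ be the derivative of $v_h$ along the normal $\nu$ to $\Gamma$ that points into $O$. By $W^{2,q}$ estimates, $v_h$ is $C^1$ up to each arc at regular and double points. At a cusp the same holds in the conformal coordinate $x^{1/2}$, so that
$$v_h=A\operatorname{Re}x^{1/2}+o(|x|^{1/2})\tag{2.6}$$
for some number $A$. At a double point, let $A$ be the sum of the two values of $a_h$. In both cases, with $a^\pm$ denoting $a_h$ on the two arcs,
$$|\nabla v_h|\le C|x|^{\beta-1},\qquad|x_1|^{1-\beta}\big(a^+(x_1)+a^-(x_1)\big)\to A\quad(x_1\to0).\tag{2.7}$$

The number $A=A_j(h)$ is a bounded linear functional of $h\in L^q$ for $2<q<\infty$. Hence
$$A_j(h)=\int_\Omega H_jh$$
for an integrable function $H_j$ that vanishes outside $O$. It is harmonic in $O$, because $A_j(\Delta y)=0$ for $y\in C_c^\infty(O)$, and it is positive by Hopf's lemma. At a double point, $H_j$ is the sum of the two Poisson kernels of $O$ with pole $x^j$.

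**Definition 2.5.** Let $\bar m$ be the largest index of a double point or cusp, with $\bar m=1$ if there is none. We distinguish three cases and define the *gauge* $\theta$.

(a) $\Lambda$ has no isolated point and $\bar m=1$. Then $\theta(t)=t$.

(b) $\Lambda$ has no isolated point and $\bar m\ge2$. Then $\theta(t)=t^{1/\bar m}$.

(c) $\Lambda$ has an isolated point. Then $\theta(t)=1/\log(1/t)$.

Case (a) means that every singular point is a double point with $(\varphi^+)''(0)\neq(\varphi^-)''(0)$.

## 3. Expansion of the perturbation map

Define the remainders
$$r(h)=S(p_0+h)-u-v_h,\qquad E(h)=V(p_0+h)-V(p_0)-\int hu-\tfrac12\int hv_h.$$
By (2.1), $r$ is nonnegative and pointwise convex in $h$. By the symmetry of $G$, we have $E'(h)k=\int k\,r(h)$. In this section $h$ is fixed, and we write $v=v_h$ and $a=a_h$.

**Lemma 3.1.** *Put $\Psi_t=-v-u/t$ and*
$$J_t(\zeta)=\frac12\int_\Omega|\nabla\zeta|^2-\int_\Gamma a\zeta\,ds+\int_\Lambda\Big(\frac ft-h\Big)\zeta.$$
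*Then $-t^{-2}E(th)=\min\{J_t(\zeta)\mid\zeta\in H_0^1(\Omega),\ \zeta\ge\Psi_t\}$.*

*Proof.* Substitute $y=u+t(v+\zeta)$ in the definition of $V(p_0+th)$. Then use $\Delta u=f1_D$ and
$$\int\nabla v\cdot\nabla\zeta=\int_Oh\zeta-\int_\Gamma a\zeta\,ds.$$
For smooth $\zeta$, this identity follows from (2.7) after removing small discs around the singular points. It extends by density because $a\in L^{3/2}(\Gamma)$. □

Every admissible $\zeta$ is nonnegative almost everywhere on $\Lambda$ and on $\Gamma$.

We now attach a model problem to each double point or cusp. Put
$$\rho(s)=\big(b|s|^{2\beta m}-A\big)|s|^{\beta-1}1_I(s).$$
Let $\psi=0$ at a double point, and $\psi(s)=-As_+^{1/2}-\frac b{2m+1}s_+^{m+1/2}$ at a cusp. For $0<R\le\infty$ let $Q_R=(-R,R)^2$ and
$$J^R(Z)=\frac12\int_{Q_R}|\nabla Z|^2+\int_{-R}^R\rho(s)Z(s,0)\,ds.$$
Let $-\gamma^R$ be the infimum of $J^R$ subject to $Z(\cdot,0)\ge\psi$. Here $Z\in H^1(Q_R)$, or $Z\in H^1_{\rm loc}$ if $R=\infty$. We write $\gamma=\gamma^\infty$.

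**Lemma 3.2.**

(i) *$\gamma$ is finite and $\gamma^R\to\gamma$ as $R\to\infty$.*

(ii) *The infimum $-\gamma$ is unchanged if $Z$ is also required to be continuous, nonnegative and compactly supported and, at a cusp, to satisfy $Z(s,0)>\psi(s)$ for all $s\ge-1$.*

(iii) *There are constants $c^\pm$, depending only on the type of the point and on $m$, such that*
$$\gamma=\gamma(A)=b^{-1/m}\big(c^+A_+^{2+1/m}-c^-A_-^{2+1/m}\big).\tag{3.1}$$
*One has $c^+>0$ in all cases, $c^->0$ at a cusp, and $c^-=0$ at a double point. If $m=1$, then $c^+=\pi/12$.*

*Proof.* (i) Take $R$ so large that $\int_{-R}^R\rho>0$ and $\rho(s)\ge0$ for $|s|\ge R$. Let $\bar Z$ be the mean of $Z$ over $Q_R$. The linear term of $J^R$ equals $\bar Z\int_{-R}^R\rho+O(\|\nabla Z\|_2)$. If $Z(s,0)\ge0$ for $s<0$, then $\bar Z\ge-C\|\nabla Z\|_2$. Hence
$$J^R(Z)\ge c\|Z\|_{H^1(Q_R)}-C,\tag{3.2}$$
and the infimum is attained.

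There is a continuous, compactly supported $Z_0\in H^1$ with trace $\psi_+$. At a cusp, one obtains it by cutting off $\big(-A\operatorname{Re}x^{1/2}-\frac b{2m+1}\operatorname{Re}x^{m+1/2}\big)_+$. For admissible $Z$, the value $J^R(Z)$ is nondecreasing in large $R$. So $-\gamma^R\le-\gamma\le J^\infty(Z_0)$. By (3.2), the minimizers of $J^R$ have a weak limit point $Z$ in $H^1_{\rm loc}$. It is admissible and satisfies $J^\infty(Z)\le\lim(-\gamma^R)$.

(ii) Let $Z$ be admissible with $J^\infty(Z)<\infty$. Replacing $Z$ by $Z_+$ does not increase $J^\infty$. Truncating at a large height and multiplying by a logarithmic cutoff equal to $1$ on a large disc changes $J^\infty$ arbitrarily little. So we may assume that $Z$ has compact support.

Now $Z-Z_0$ has nonnegative trace. Mollify its positive part, and approximate its negative part by smooth functions supported off the axis. This gives continuous admissible approximations of $Z$. Finally, take the positive part and add a small multiple of a bump function.

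(iii) If $A=0$, then $\gamma=0$. Otherwise define $L$ by $bL^{2\beta m}=|A|$. The substitution $Z(x)=|A|L^\beta\tilde Z(x/L)$ gives (3.1).

If $A>0$, a small multiple of a bump function near the origin has $J^\infty<0$, so $c^+>0$. If $A<0$, then $\rho\ge0$. At a double point, $Z=0$ is then optimal. At a cusp, $J^R(Z)=0$ would force $Z=0$, which is not admissible. So $\gamma\le\gamma^R<0$.

Let $m=1$, $A>0$ and $s_0^2=2A/b$. In the upper half-plane put
$$Z_*=-\tfrac12\operatorname{Im}\Big(Ax-\tfrac b3x^3+\tfrac b3(x^2-s_0^2)^{3/2}\Big),$$
with the branch asymptotic to $x^3$, and extend $Z_*$ evenly in $x_2$. Then $Z_*=O(1/|x|)$ at infinity, and
$$Z_*(s,0)=\tfrac b6(s_0^2-s^2)_+^{3/2},\qquad\rho(s)-2\partial_2Z_*(s,0^+)=b|s|(s^2-s_0^2)_+^{1/2}.$$
These two functions are nonnegative and their product is zero. By convexity and Green's formula, $J^\infty(Z)\ge J^\infty(Z_*)$ for all $Z$ as in (ii). Finally,
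$$J^\infty(Z_*)=\frac12\int\rho Z_*\,ds=-\frac{\pi b^2s_0^6}{96}=-\frac{\pi A^3}{12b}.\qquad\square$$

**Lemma 3.3.** *At a double point or cusp, put $\ell=t^{1/(2\beta m)}$ and $\zeta(\ell x)=\ell^\beta Z(x)$. Fix a large $R$. The part of $J_t(\zeta)$ coming from $Q_{R\ell}$ equals*
$$t^{1/m}\big(J^R(Z)+L_t(Z)\big),\tag{3.3}$$
*where $L_t\to0$ in the dual norm of $H^1(Q_R)$. This part is at least $-Ct^{1/m}$ if $\zeta\ge0$ on $\Lambda$. It is at least $-t^{1/m}(\gamma^R+o(1))$, uniformly in $\zeta$, if $\zeta\ge\Psi_t$.*

*Proof.* We have $\ell^{2\beta}=t^{1/m}$, and the rescaled arcs tend to the axis in $C^1$. Moreover,
$$|Z(s,y)-Z(s,0)|^2\le|y|\int|\partial_2Z(s,\cdot)|^2.$$
So the traces of $Z$ on the arcs, and its weighted vertical means between them, differ from $Z(\cdot,0)$ by $o(1)\|Z\|_{H^1}$ in $L^2$. The traces are bounded in $L^4$, so for them the same estimate holds in $L^3$.

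By (2.7), the two rescaled weights of the boundary term are bounded in $L^{3/2}$, and their sum converges there to $A|s|^{\beta-1}1_I$. By (2.2), the weight of the volume term converges uniformly to $b|s|^{2\beta m+\beta-1}1_I$. This proves (3.3).

The proof of (3.2) applies uniformly to $J^R+L_t$ when $Z\ge0$ on the rescaled upper arc. This gives the first bound. It also shows that any sequence $Z_t$ along which $J^R+L_t$ is bounded above is bounded in $H^1(Q_R)$.

If $\zeta\ge\Psi_t$, every weak limit satisfies $Z(\cdot,0)\ge0$ on $I$. At a cusp, the constraint on the graph of $\varphi$, together with (2.4) and (2.6), gives $Z(s,0)\ge\psi(s)$ for $s>0$. Lower semicontinuity yields the second bound. □

Define
$$\mathcal C(h)=\begin{cases}\displaystyle\int_\Gamma\frac{a_h^3}{6f}\,ds+\sum_j\frac{\pi}{12b_j}A_j(h)_+^3&\text{in case (a)},\\[2mm]\displaystyle\sum_{m_j=\bar m}\gamma_j(A_j(h))&\text{in case (b)},\\[2mm]\displaystyle-2\pi\sum_{x^j\text{ isolated}}n_j\,v_h(x^j)_-^2&\text{in case (c)}.\end{cases}$$
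Below, $\min J_t$ denotes the constrained minimum in Lemma 3.1.

**Proposition 3.4.** $\liminf_{t\to0^+}\theta(t)^{-1}\min J_t\ge-\mathcal C(h)$.

*Proof.* We use two inequalities in one variable. Let $\alpha\in\mathbb R$, $\lambda>0$ and $L\ge|\alpha|/\lambda$. If $Y\ge0$ on $[-L,0]$, then
$$\frac12\int_{-L}^0Y'^2+\lambda\int_{-L}^0Y-\alpha Y(0)\ge-\frac{\alpha_+^3}{6\lambda}.\tag{3.4}$$
If $\alpha<0$ and $Y(\tau)\ge-\alpha\tau-\lambda\tau^2/2-\varepsilon$ on $[0,L]$, then
$$\frac12\int_0^LY'^2-\alpha Y(0)\ge\frac{|\alpha|^3}{6\lambda}-\varepsilon|\alpha|.\tag{3.5}$$
Both follow from $\frac12Y'^2\ge\sigma Y'-\frac12\sigma^2$ and integration by parts. Take $\sigma=(\alpha+\lambda\tau)_+$ for the first and $\sigma=(|\alpha|-\lambda\tau)_+$ for the second.

Fix a large $R$ and a small $\eta>0$. Remove the squares $Q_{R\ell_j}$ around the double points and cusps. Through each remaining point of $\Gamma$ draw a line, depending smoothly on the point and making an angle at most $\pi/6$ with the normal. Take it vertical within distance $\eta$ of a double point or cusp, and normal beyond distance $2\eta$ from all of them.

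Put $\lambda_0=\frac12\min f$. On each line take the segment of length $2t|a|/\lambda_0$ that starts on $\Gamma$ and enters $\Lambda$. By (2.2) and (2.7), the vertical segments are shorter than half the thickness of $\Lambda$, because $|x_1|\ge R\ell_j$ and $R$ is large. Hence, for small $t$, all segments are disjoint and lie in $\Lambda$. The Jacobian of the resulting coordinates is at least $1/2$.

Let $\zeta\ge0$ on $\Lambda$. On each segment apply (3.4) to $Y(\tau)=\zeta(t\tau)/t$, with $\alpha=2a$ and $\lambda=\lambda_0$. Any part $\Gamma'$ of $\Gamma$ outside the squares, together with its segments, then contributes to $J_t(\zeta)$ at least
$$-Ct\int_{\Gamma'}|a|^3ds,\tag{3.6}$$
where $C$ depends only on $f$.

The integral in (3.6) is bounded away from cusps, and is $O(\ell_j^{-1/2})$ near a cusp. Cusps have $m_j\ge3$. So (3.6) is $O(t^{5/6})$, and it is $O(t)$ if there is no cusp. The unused parts of $J_t(\zeta)$ are nonnegative. By Lemma 3.3,
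$$J_t(\zeta)\ge-Ct^{1/\bar m}\quad\text{whenever }\zeta\ge0\text{ on }\Lambda.\tag{3.7}$$

*Case (b).* The term (3.6) and the squares with $m_j<\bar m$ are bounded below by $-o(\theta(t))$. Apply Lemma 3.3 to the other squares and let $R\to\infty$.

*Case (a).* Within distance $2\eta$ of the double points, (3.6) is at least $-C\eta t$. On the remaining part $\Gamma_\eta$, use instead the normal segments $s+t\tau\nu(s)$ with $|\tau|\le L$, where $L$ is large and fixed. On these segments the Jacobian of normal coordinates is $1+O(t)$, and $f-th=f(s)+O(t)$. Also
$$t^{-1}\Psi_t(s+t\tau\nu)\to-a(s)\tau-\tfrac12f(s)\tau^2$$
uniformly for $0\le\tau\le L$.

Use (3.4) where $a\ge0$ and (3.5) where $a<0$. They show that $\Gamma_\eta$ contributes at least $-t\big(\int_{\Gamma_\eta}a^3/(6f)\,ds+o(1)\big)$. Add the squares by Lemma 3.3, then let $\eta\to0$ and $R\to\infty$.

*Case (c).* Let $\zeta$ be the minimizer and $\varepsilon\in(0,1)$. Applying (3.7) with $(h/\varepsilon,\varepsilon t)$ in place of $(h,t)$ gives
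$$J_t(\zeta)\ge\frac{1-\varepsilon}2\int|\nabla\zeta|^2-C_\varepsilon t^{1/\bar m}.$$

At an isolated point put $\alpha_j=v(x^j)_-$. Let $\mu_j$ be the image, under $s\mapsto(s,\varphi(s))$, of the uniform probability on $[0,\theta(t)t^{1/(2n_j)}]$. By (2.3), $\int\zeta\,d\mu_j\ge-v(x^j)-o(1)$.

For the Green function $G_\Omega$ of $\Omega$, the energy of $\mu_j$ is $(1+o(1))/(4\pi n_j\theta(t))$, and the mutual energies are bounded. With $\mu=4\pi\theta(t)\sum n_j\alpha_j\mu_j$ we get
$$\frac12\int|\nabla\zeta|^2\ge\int\zeta\,d\mu-\frac12\iint G_\Omega\,d\mu\,d\mu\ge\theta(t)\Big(2\pi\sum n_j\alpha_j^2-o(1)\Big).$$
Let $\varepsilon\to0$. □

**Proposition 3.5.** $\limsup_{t\to0^+}\theta(t)^{-1}\min J_t\le-\mathcal C(h)$.

*Proof.* Fix a small $\varepsilon>0$. At each double point or cusp, choose $Z_j$ as in Lemma 3.2(ii) with $J^\infty(Z_j)\le-\gamma_j+\varepsilon$. Let $\zeta_1\ge0$ be the sum of the functions $\ell_j^{\beta_j}Z_j(x/\ell_j)$, each written in its local coordinates. By (3.3),
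$$J_t(\zeta_1)\le\sum_jt^{1/m_j}\big(-\gamma_j+\varepsilon+o(1)\big).\tag{3.8}$$

*Cases (b) and (c).* At an isolated point take the radial function that equals $\alpha_j+\varepsilon$ for $|x|\le C_1t^{1/(2n_j)}$, vanishes outside a small fixed disc, and is harmonic in between. Here $C_1$ is large. Let $\zeta_0$ be the sum of these functions, so that $\zeta_0=0$ in case (b). In case (c),
$$\frac12\int|\nabla\zeta_0|^2=\theta(t)\Big(2\pi\sum n_j(\alpha_j+\varepsilon)^2+o(1)\Big).$$

The function $\zeta=\max\{\zeta_0+\zeta_1,\Psi_t\}$ is admissible and equals $\zeta_1$ outside $O$. With $N_t=\{\Psi_t>\zeta_0+\zeta_1\}$,
$$J_t(\zeta)\le J_t(\zeta_1)+\frac12\int|\nabla\zeta_0|^2+\frac12\int_{N_t}|\nabla\Psi_t|^2.$$
It suffices to show that the last integral is $O(t^{5/6})$.

On $N_t$ we have $u<t|v|$, so $N_t$ lies close to $\Lambda$. By (2.3) and the choice of $\zeta_0$, it misses fixed neighborhoods of the isolated points. Along $\Gamma$, away from cusps, we have $u\ge cd^2$ and $|v|\le Cd$. Thus $d\le Ct$ and $|\nabla\Psi_t|\le C$ on this part of $N_t$, which contributes $O(t)$.

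Near a cusp, consider first $x_1\le-\ell$. By (2.7), $|v|\le Cd|x_1|^{-1/2}$. Lemma 2.4 then gives $d\le Ct|x_1|^{-1/2}$ and $|\nabla\Psi_t|\le C|x_1|^{-1/2}$ on $N_t$. The contribution is $O(t\ell^{-1/2})=O(t^{5/6})$.

We claim that, for small $t$, no point of $N_t$ near the cusp has $x_1>-\ell$. At such a point, (2.5) and (2.6) would give
$$(x_1)_+^{m+1/2}+d^2\le Ct\,(|x_1|+d)^{1/2}.$$
Since $t=\ell^m$ and $m\ge3$, this forces $|x|=O(\ell)$ and $d=o(\ell)$. Along a sequence of such points, $x/\ell\to(s,0)$ with $s\ge-1$. By (2.5) and (2.6),
$$\limsup\ell^{-1/2}\Psi_t(x)\le\psi(s)<Z_j(s,0)=\lim\ell^{-1/2}\zeta_1(x).$$
This contradicts $x\in N_t$. Letting $\varepsilon\to0$ settles cases (b) and (c).

*Case (a).* Now $\Gamma$ is a compact immersed curve and $a$ is continuous on it. Choose a Lipschitz function $e<a$ on $\Gamma$ that is negative near the double points. Put $\lambda=f|_\Gamma-\varepsilon$ and
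$$Y(s,\tau)=\frac\lambda2\Big(\tau+\frac e\lambda\Big)_+^2-e\tau_+-\frac\lambda2\tau_+^2.$$
This function is Lipschitz and nonnegative. It vanishes for $\tau\le-e_+/\lambda$ and equals $e^2/(2\lambda)$ for $\tau\ge e_-/\lambda$.

Normal coordinates are injective on a thin collar on the side of $O$, because the two arcs at a double point face opposite directions. Define
$$\zeta_2(s+d\nu(s))=t\,Y(s,d/t)\,\chi(d),$$
where the fixed cutoff $\chi$ equals $1$ near $0$ and is supported in the collar. Extend $\zeta_2$ by zero. On the side of $\Lambda$ it is nonzero only where $e>0$, so it is well defined for small $t$.

In a thin collar, $v\ge ed$ and $u\ge\lambda d^2/2$. Elsewhere $\Psi_t\le0$ for small $t$. Hence $\zeta_2\ge\Psi_t$, and $\zeta_1+\zeta_2$ is admissible. Direct integration gives
$$t^{-1}J_t(\zeta_2)\to\int_\Gamma\Big(\frac{|e|^3}{6\lambda}-\frac{ae_+^2}{2\lambda}+\frac{fe_+^3}{6\lambda^2}\Big)ds.$$

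We have $\|\nabla\zeta_1\|_2=O(t^{1/2})$, and the $L^2$ norm of $\nabla\zeta_2$ on the support of $\zeta_1$ is $O(t^{3/4})$. So $J_t(\zeta_1+\zeta_2)=J_t(\zeta_1)+J_t(\zeta_2)+o(t)$. Let $\varepsilon\to0$, and let $e\to a$ boundedly almost everywhere. The last integral tends to $-\int_\Gamma a^3/(6f)\,ds$, and (3.8) completes the proof. □

Lemma 3.1 and the two propositions give the expansion of the perturbation map.

**Theorem 3.6.** *For every $h\in L^\infty(\Omega)$, as $t\to0^+$,*
$$V(p_0+th)=V(p_0)+t\int hu+\frac{t^2}2\int hv_h+t^2\theta(t)\big(\mathcal C(h)+o(1)\big).$$

## 4. Sensitivity analysis for the equilibrium problem

An asymptotic expansion cannot in general be differentiated. Here pointwise convexity makes this possible.

**Proposition 4.1.** *Suppose that $\mathcal C$ has at $h$ the Gâteaux derivative $k\mapsto\int kw$, where $w\in L^1(\Omega)$. Then $r(th)/(t\theta(t))\to w$ weakly in $L^1(\Omega)$.*

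*Proof.* It suffices to test with bounded $k\ge0$. The function
$$q_t(s)=\frac1{t\theta(t)}\int k\,r(t(h+sk))$$
is convex. By Theorem 3.6 and the formula for $E'$,
$$\int_0^sq_t\to B(s):=\mathcal C(h+sk)-\mathcal C(h).$$
Convexity gives $2q_t(s)-q_t(2s)\le q_t(0)\le\frac12(q_t(s)+q_t(-s))$. Average over $0<s<\delta$ and let $t\to0^+$:
$$\frac{4B(\delta)-B(2\delta)}{2\delta}\le\liminf q_t(0)\le\limsup q_t(0)\le\frac{B(\delta)-B(-\delta)}{2\delta}.$$
Both bounds tend to $B'(0)=\int kw$ as $\delta\to0$. □

In case (a), for a continuous function $\phi$ on $\Gamma$, let $\mathcal P[\phi]$ be the bounded harmonic function in $O$ with boundary values $\phi$ on $\Gamma$ and $0$ on $\partial\Omega$. Green's formula gives $\int_Ok\,\mathcal P[\phi]=\int_\Gamma a_k\phi\,ds$.

Define $W(h)=0$ outside $O$, and in $O$ put
$$W(h)=\begin{cases}\displaystyle\mathcal P\Big[\frac{a_h^2}{2f}\Big]+\sum_j\frac\pi{4b_j}A_j(h)_+^2\,H_j&\text{in case (a)},\\[2mm]\displaystyle\sum_{m_j=\bar m}\gamma_j'(A_j(h))\,H_j&\text{in case (b)},\\[2mm]\displaystyle4\pi\sum_{x^j\text{ isolated}}n_j\,v_h(x^j)_-\,G(\cdot,x^j)&\text{in case (c)},\end{cases}\tag{4.1}$$
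where $\gamma_j$ is given by (3.1). Then $\mathcal C'(h)k=\int kW(h)$. Since $v_1>0$ in $O$, Hopf's lemma gives $W(1)\neq0$ in cases (a) and (b). In case (c), $W(-1)\ne0$.

**Theorem 4.2.** *Let $h_t\to h$ in $L^\infty(\Omega)$ as $t\to0^+$. Then*
$$S(p_0+th_t)=u+tv_{h_t}+t\theta(t)W(h)+o(t\theta(t))\quad\text{in }L^1(\Omega).$$
*Moreover, for all small $t>0$,*
$$c\,t\theta(t)\le\sup_{\|h\|_\infty\le t}\|S(p_0+h)-u-v_h\|_{L^1}\le C\,t\theta(t).\tag{4.2}$$

*Proof.* Put $w_t=r(th)/(t\theta(t))\ge0$. By Proposition 4.1, $w_t\to W(h)$ weakly in $L^1$. In particular $\int_\Lambda w_t\to0$.

On each open set compactly contained in $D$, the function $S(p_0+th)$ is positive for small $t$, so $w_t$ is harmonic there. Hence $w_t\to W(h)$ pointwise in $D$. The integrals over $D$ also converge, so Scheffé's lemma gives convergence in $L^1$.

The function
$$N(h)=\sup_{0<t\le1/2}\frac{\|r(th)\|_{L^1}}{t\theta(t)}$$
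is therefore finite on the Banach space $P$. It is convex and lower semicontinuous, hence locally bounded. Its boundedness near $0$ gives the upper bound in (4.2). The directions $\pm1$ give the lower bound.

Finally, for $0\le\varepsilon\le1$, convexity and nonnegativity of $r$ give
$$|r(t(h+\varepsilon k))-r(th)|\le\varepsilon\big(r(t(h+k))+r(t(h-k))\big).$$
Write $h_t=h+\varepsilon_tk_t$, with $\varepsilon_t\to0$ and $\|k_t\|_\infty$ small and fixed. The local bound on $N$ shows that $r(th_t)-r(th)=o(t\theta(t))$ in $L^1$. □

**Theorem 4.3.** *For $S:L^\infty(\Omega)\to L^1(\Omega)$, the following are equivalent.*

(i) *$D^2S(p_0,u,h,v_h)(0)\neq\emptyset$ for $h=1$ and for $h=-1$.*

(ii) *Every singular point of the free boundary is a double point of index one.*

(iii) *$S$ has a nonempty second-order semi-contingent derivative with respect to $(h,v_h)$ for every $h$.*

*In this case, for all $h,k\in L^\infty(\Omega)$,*
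$$D^2S(p_0,u,h,v_h)(k)=\Big\{v_k+\mathcal P\Big[\frac{a_h^2}{2f}\Big]+\sum_j\frac\pi{4b_j}A_j(h)_+^2H_j\Big\},\tag{4.3}$$
*where all functions are extended by zero to $\Lambda$.*

*Proof.* Let $t_n\to0^+$ and $k_n\to k$. By Theorem 4.2, the quotient in Definition 2.1 equals
$$v_{k_n}+\frac{\theta(t_n)}{t_n}\big(W(h)+o(1)\big).$$
Under (ii) we have $\theta(t)=t$, which gives (iii) and (4.3). Clearly (iii) implies (i). If (ii) fails, then $\theta(t)/t\to\infty$ and one of $W(1)$, $W(-1)$ is nonzero, so (i) fails. □

**Corollary 4.4.** *There is $w\in L^1(\Omega)$ such that $S(p_0+t)=u+tv_1+t^2w+o(t^2)$ in $L^1$, as $t\to0$ from both sides, if and only if the free boundary has no singular point.*

*Proof.* By Theorem 4.3, such an expansion exists exactly when case (a) holds and $W(1)=W(-1)$. In case (a),
$$W(1)-W(-1)=\sum_j\frac\pi{4b_j}A_j(1)^2H_j,$$
and every term of this sum is positive in $O$. □

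The next example shows that the additional term in (4.3) occurs, and so does every exponent $1+1/m$.

**Example 4.5.** For $m\ge1$ let
$$\Lambda=\Big\{x\ \Big|\ |x_1|\le1,\ |x_2|\le x_1^{2m}\sqrt{1-x_1^2}\Big\}.$$
Its boundary is the regular analytic curve $(\cos s,\cos^{2m}s\,\sin s)$, which touches itself at the origin. For small $\delta$, the domain $\Omega=\{\operatorname{dist}(\cdot,\Lambda)<\delta\}$ is smooth and simply connected.

The Cauchy–Kovalevskaya theorem gives a positive solution of $\Delta u=1$ in $\overline\Omega\setminus\Lambda$ with zero Cauchy data on $\partial\Lambda$. Extended by zero, it solves (PEP) with $f=1$ and its own boundary values. The only singular point is a double point of index $m$, with $b=2$.

For $m=1$, formula (4.3) contains the term $\frac\pi8A(h)_+^2H$. For $m\ge2$, the remainder in direction $1$ has exact order $t^{1+1/m}$.

Case (c) can be checked against an exact solution.

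**Example 4.6.** Let $\Omega$ be the unit disc, $g=1$, $f=4$ and $h=-1$. Then $u=|x|^2$ and $v_h(0)=-1/4$, so (4.1) gives $W(h)=\frac12\log(1/|x|)$.

The perturbed contact set is a disc whose radius $\varrho$ satisfies $\varrho^2(1+2\log(1/\varrho))=t/(4+t)$. Outside this disc,
$$r(th)=\frac{4+t}2\,\varrho^2\log\frac1{|x|}\sim\frac t{2\log(1/t)}\log\frac1{|x|},$$
in agreement with Theorem 4.2.

**Remark 4.7.** The choice of norm matters. In case (a), $W(1)$ jumps across $\Gamma$. So the second-order contingent derivative in direction $1$ is empty in the energy space $H^1(\Omega)$, even for a regular free boundary. If there is a double point, it is also empty in $L^2(\Omega)$. Indeed, $H_j$ dominates the Poisson kernel of a disc in $O$ touching $x^j$, and that kernel is not square integrable.

## 5. Conclusions

For planar obstacle problems satisfying the assumptions of Section 2, we have found the sharp order of the error of the first-order approximation and the corresponding term of the expansion. This characterizes second-order differentiability of the solution map by the geometry of the free boundary. No metric regularity hypothesis is needed.

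Three questions remain. In cases (b) and (c), we have not determined the exact order of the remainder in directions with $W(h)=0$. We have not treated vector-valued bifunctions. Finally, the proof of Proposition 4.1 does not use the dimension or analyticity. An analogue of Theorem 3.6 for other obstacle problems with a linear first derivative would therefore give a weak expansion of their solution maps.
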